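# Learning the Search Covariance at the Optimal Rate in Sequential Black-box Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian search with an adapted covariance is used to steer diffusion models toward a black-box score. For non-smooth convex scores over $K$ stages of dimension $d$, Lyu, Tan, Ong and Tsang proved an $O(d^2K^4/\sqrt T)$ rate for such a method. Isotropic two-point search already attains $O(L\sqrt{n/T})$, where $n=Kd$ and $L$ is the total Lipschitz constant, so their rate shows no benefit from adaptation. We give a full-covariance algorithm that uses two rollouts per iteration, always matches the isotropic rate, and has average regret
$$O\big(s/\sqrt T\big)+\tilde O\big(L^{1/3}(ns/T)^{2/3}+L/T\big).$$
Here $s\le L\sqrt n$ is the trace of the square root of the gradients' average second-moment matrix, which the algorithm does not know. The leading term has no explicit dimension factor. The guarantee persists when the score changes between iterations, and for that setting we prove a lower bound that matches it up to logarithms.

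## 1 Introduction

Fine-tuning the sampler of a diffusion model against a score that can only be evaluated leads to the problem
$$\min_x\;F(x)=\sum_{k=1}^K f_k(\bar x_k),\qquad \bar x_k=(x_1,\dots,x_k)\in\mathbb R^{kd}.\tag{1}$$
Lyu et al. [1] introduced this formulation and a covariance-adaptive method for it, CASBO. Their main theorem bounds its average regret by $O(d^2K^4/\sqrt T)$ for convex Lipschitz $f_k$.

A better rate is available with no adaptation. On a ball of radius $R$ in dimension $n=Kd$, Shamir's isotropic two-point method achieves $O(LR\sqrt{n/T})$ [2]. This is optimal in the worst case for stochastic scores [3]. It is also optimal up to logarithms for a fixed score when $n\lesssim T\lesssim n^2/\log n$ [4]. Adaptation can therefore help only by exploiting anisotropy, and the anisotropy must itself be learned from function values.

We determine how much can be gained in this way and what the learning costs. Our method treats the covariance as a second decision variable, whose loss is the variance of the gradient estimator. The contributions are the following.

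- **An algorithm.** We update the covariance with a two-sided log-determinant barrier with unequal weights. It competes with every rank-$r$ correction of the identity at an extra regret of $\tilde O(LRnr)$, and it selects $r$ automatically.
- **A rate below the isotropic one.** Let $G$ be the expected sum of outer products of the gradients and let $S=\operatorname{tr}G^{1/2}$. The cumulative regret is $O(RS)+\tilde O(RL^{1/3}(nS)^{2/3}+RL)$, and never more than $O(LR\sqrt{nT})$. The leading term is the bound that full-matrix AdaGrad obtains from exact gradients [5]. It improves on [2] by a factor of up to $\sqrt n$. To our knowledge, no earlier two-point method has such a guarantee.
- **A matching lower bound.** When the score may change between iterations, both $S$ and $L^{1/3}(nS)^{2/3}$ are necessary, up to logarithms. The reason is that a hidden $r$-dimensional gradient subspace gives no advantage during the first $cnr^2$ iterations, even to adaptive queries.

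Appendix E discusses earlier work and the ideas borrowed from it.

## 2 Notation and Symbols

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the Euclidean and Frobenius inner products. The symbols $\preceq$ and $\prec$ refer to the semidefinite order. The total dimension is $n=Kd\ge2$. The ball of radius $R$ about the origin is $\mathcal B$, and $\Pi$ is the projection onto it. Logarithms are natural. The letters $C,c$ denote positive absolute constants that may change from line to line.

## 3 Approach

### 3.1 Sequential Problem with Changing Scores

At iteration $t$ there is a score $F_t:\mathbb R^n\to\mathbb R$. A *two-point algorithm* chooses a decision $\mu_t\in\mathcal B$ and then obtains the exact value of $F_t$ at two points of $\mathbb R^n$. The second point may depend on the first value. The regret against a fixed $\mu^*\in\mathcal B$ is
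$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(F_t(\mu_t)-F_t(\mu^*)\big).$$
The score $F_t$ may be random and may depend on earlier iterations, but not on the random draws of iteration $t$.

When $F_t=F$ for all $t$, the ratio $\mathrm{Reg}_T/T$ is the quantity bounded in [1], and two rollouts is the cost of CASBO with batch size one. The general case also covers a fresh prompt, receptor or sampler seed at each iteration.

### 3.2 Update Rule

Suppose the score is locally linear with gradient $g$, and we measure its slope $y$ along $\Sigma^{1/2}z$, where $z\sim\mathcal N(0,I)$. Then $y\Sigma^{-1/2}z$ is unbiased for $g$, and its second moment is of order $\operatorname{tr}(\Sigma^{-1})\,g^\top\Sigma g$. Summed over iterations, this is $n\operatorname{tr}G$ for $\Sigma=I$ and $(\operatorname{tr}G^{1/2})^2$ for $\Sigma\propto G^{-1/2}$.

We therefore keep $\operatorname{tr}\Sigma^{-1}=O(n)$ and minimize the linear losses $\langle gg^\top,\Sigma\rangle$ online. For an integer $1\le r\le n$, define
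$$\mathcal K_r=\{\Sigma:\ 0\prec\Sigma\prec I,\ \ \operatorname{tr}(I-\Sigma)\le2r,\ \ \operatorname{tr}\Sigma^{-1}\le3n\},$$
$$\Phi_r(\Sigma)=-\log\det(I-\Sigma)-\frac nr\log\det\Sigma,\qquad \eta_r=\frac{\kappa}{L^2r^2},\qquad B(r)=\frac{n\log(1+n/r)}{\eta_r}.$$
The absolute constant $\kappa$ is fixed in Lemma B.3. The first trace constraint allows only $O(r)$ directions to shrink substantially. The weight $n/r$ keeps those directions stable under noise from the others.

**Algorithm 1.** *Input:* $L,R$. Set $\mu_1=0$, $r=\lceil\log(en)\rceil$, $H=0$ and $Y=0$. Put $\delta_t=R/(t^2\sqrt n)$ and $h_t=\delta_t/(n^4t^2)$. For $t=1,2,\dots$:

1. Compute
$$\Sigma_t=\arg\min_{\Sigma\in\mathcal K_r}\ \eta_r\langle H,\Sigma\rangle+\Phi_r(\Sigma).\tag{2}$$
2. Draw independent $\xi_t,z_t\sim\mathcal N(0,I)$. Set $x^t=\mu_t+\delta_t\xi_t$, and use two rollouts to compute
$$y_t=\big(F_t(x^t+h_t\Sigma_t^{1/2}z_t)-F_t(x^t)\big)/h_t.$$
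3. Form
$$\hat g_t=y_t\Sigma_t^{-1/2}z_t,\qquad \hat G_t=\tfrac12y_t^2\,\Sigma_t^{-1/2}(z_tz_t^\top-I)\Sigma_t^{-1/2}.$$
4. Set $\mu_{t+1}=\Pi(\mu_t-\beta_t\hat g_t)$, where $\beta_t=R\big(\sum_{i\le t}\|\hat g_i\|^2\big)^{-1/2}$. Make no move if this sum is zero.
5. Update $H\leftarrow H+\hat G_t$ and $Y\leftarrow Y+\min\{y_t^2,L^2\}$.
6. If $r<n$ and $Y\ge16B(r)$, set $r\leftarrow\min\{2r,n\}$ and reset $H$ and $Y$ to zero.

Appendix A derives the estimators and reduces (2) to an eigendecomposition and a separable convex problem.

## 4 Convergence Analysis

The first two assumptions follow from those of [1] with $L=\sum_kL_k$, where $L_k$ is the Lipschitz constant of $f_k$. The third is their bound on the optimum.

**Assumption 4.1.** Every $F_t$ is convex.

**Assumption 4.2.** Every $F_t$ is $L$-Lipschitz.

**Assumption 4.3.** $\|\mu^*\|\le R$.

Given the past, $x^t$ has a density, so $g_t=\nabla F_t(x^t)$ exists almost surely. Put
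$$G=\mathbb E\sum_{t=1}^Tg_tg_t^\top.$$
Let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $G^{1/2}$, and let $S=\sum_i\sigma_i$.

**Theorem 4.4.** *Let $\omega_0=1$ and $\omega_r=n(r+\log n)\sqrt{\log(1+n/r)}$ for $r\ge1$. Under Assumptions 4.1–4.3, Algorithm 1 satisfies, for every $T$,*
$$\mathrm{Reg}_T\le CR\min_{0\le r\le n}\Big\{\sum_{i\le r}\sigma_i+\Big(n\sum_{i>r}\sigma_i^2\Big)^{1/2}+L\omega_r\Big\}.\tag{3}$$
*In particular, $\mathrm{Reg}_T\le CR(S+Ln^2)$, and*
$$\mathrm{Reg}_T\le CR\Big(L+\min\big\{L\sqrt{nT},\ \sqrt n\,S,\ S+L^{1/3}(nS)^{2/3}\sqrt{\log n}\big\}\Big).\tag{4}$$

The proof is in Appendix C. In (3), the first term is the cost of the $r$ learned directions, the second is the cost of searching the others isotropically, and the third is the cost of learning.

As in AdaGrad, $G$ depends on the trajectory. The next bound does not.

**Corollary 4.5.** *Suppose in addition that every $F_t$ has the form (1), and that its stages satisfy $|f_k(u)-f_k(v)|\le\|A_k(u-v)\|$ for fixed matrices $A_k$ unknown to the algorithm. Let $s=\sum_k\|A_k\|_F$. Then*
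$$\frac{\mathrm{Reg}_T}{T}\le CR\min\Big\{L\sqrt{\frac nT},\ \ \frac s{\sqrt T}+L^{1/3}\Big(\frac{ns}T\Big)^{2/3}\sqrt{\log n}+\frac LT\Big\}.\tag{5}$$
*Under the assumptions of [1] alone, $A_k=L_kI_{kd}$ is admissible and gives $s=\sum_k\sqrt{kd}\,L_k$.*

**Remark (comparison).** Even with its best parameters, the bound of [1] is at least of order $Rd\,(K\sum_kk^2L_k^2/T)^{1/2}$. The first entry of (5) is smaller by a factor of order at least $\sqrt d$, and by $\sqrt{Kd}$ when the $L_k$ are equal. That entry is the rate of [2].

The second entry goes beyond [2]. For example, let the singular values of $A_k$ be $L_ki^{-a}$, $i=1,\dots,kd$, for a fixed $a>1/2$ and arbitrary singular vectors. These matrices have full rank, but $s=O(L)$. The rate becomes
$$O\Big(LR\big(T^{-1/2}+(n/T)^{2/3}\sqrt{\log n}\big)\Big).$$
This beats $LR\sqrt{n/T}$ once $T\gg n\log^3n$, and eventually by the full factor $\sqrt n$.

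The next theorem shows that (4) is essentially the best possible. For affine scores, $S$ does not depend on the algorithm.

**Theorem 4.6.** *Let $T\ge n$, let $L,R,S_0>0$, and put $\tilde L=L/\sqrt{\log(2T)}$. For every two-point algorithm there are $L$-Lipschitz affine functions $F_1,\dots,F_T$, fixed in advance and with $S\le S_0$, and a point $\mu^*\in\mathcal B$, such that*
$$\mathrm{Reg}_T\ge cR\min\big\{\tilde L\sqrt{nT},\ \sqrt n\,S_0,\ S_0+\tilde L^{1/3}(nS_0)^{2/3}\big\}.\tag{6}$$

The proof is in Appendix D. For $S_0\ge L$, the two theorems determine the minimax regret within a factor $O(\log T)$. For $Ln^2\le S_0\le\tilde L\sqrt{nT}$, they show that it is $\Theta(RS_0)$.

**Remark (scope).** Theorem 4.6 concerns changing scores and decisions in $\mathcal B$. Theorem 4.4 also covers a fixed score, but we do not claim optimality there. Cutting-plane methods converge linearly on a fixed score after $\tilde O(n^2)$ evaluations [6, 7]. They need many values of the same function and do not apply when it changes.

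## 5 Conclusion and Future Work

For non-smooth convex scores, covariance adaptation replaces $L\sqrt{nT}$ by $\operatorname{tr}G^{1/2}$ in the leading term of the regret. Learning the covariance adds about $L^{1/3}(n\operatorname{tr}G^{1/2})^{2/3}$, and no two-point algorithm avoids this cost for changing scores.

Algorithm 1 takes $L$ and $R$ as inputs, uses exact values, and stores an $n\times n$ matrix where CASBO stores $K$ blocks. We have not tested it experimentally. Natural next questions are the remaining logarithmic gap and the optimal rate for larger batches.

# Appendix

## A Derivation of Update Rule

For $z\sim\mathcal N(0,I)$ and a fixed vector $b$,
$$\mathbb E[\langle b,z\rangle z]=b,\qquad \mathbb E[\langle b,z\rangle^2zz^\top]=\|b\|^2I+2bb^\top.$$
Take $b=\Sigma^{1/2}g$ and $\bar y=\langle b,z\rangle$. Then
$$\begin{aligned}
\mathbb E\big[\bar y\,\Sigma^{-1/2}z\big]&=g,\\
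\mathbb E\big\|\bar y\,\Sigma^{-1/2}z\big\|^2&=\operatorname{tr}(\Sigma^{-1})\,g^\top\Sigma g+2\|g\|^2,\\
\mathbb E\big[\tfrac12\bar y^2\,\Sigma^{-1/2}(zz^\top-I)\Sigma^{-1/2}\big]&=gg^\top.
\end{aligned}\tag{7}$$
These identities give the estimators in step 3.

The function $\Phi_r$ is strictly convex and tends to infinity at the boundary of $\{0\prec\Sigma\prec I\}$. Its unconstrained minimizer is $(1+r/n)^{-1}I$, which is strictly feasible for the convex set $\mathcal K_r$. Hence (2) has a unique solution.

Problem (2) is invariant under sign changes in an eigenbasis of $H$, so its solution is diagonal in that basis. An eigenvalue $\lambda$ of $H$ corresponds to the eigenvalue $p\in(0,1)$ of $\Sigma_t$ that solves
$$\eta_r\lambda+\frac1{1-p}-\frac n{rp}-\alpha_1-\frac{\alpha_2}{p^2}=0.$$
Here $\alpha_1,\alpha_2\ge0$ are the multipliers of the two trace constraints, and the left side is increasing in $p$.

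## B Technical Lemmas

Let $\mathbb E_t$ denote expectation given $F_t$ and everything that precedes the draw of $\xi_t,z_t$. Define
$$\ell_t=g_t^\top\Sigma_tg_t\le L^2,\qquad \bar y_t=\langle g_t,\Sigma_t^{1/2}z_t\rangle,\qquad \epsilon_t=C_0L^2/t^2,$$
where $C_0$ is a sufficiently large absolute constant. We drop the index $t$ inside proofs.

We use two Gaussian facts. First, $\mathbb E\|z\|^q\le Cn^{q/2}$ for $0\le q\le8$. Second, if $Q\succeq0$ and $\|Q\|\le q$, then
$$\mathbb P\big(z^\top Qz>2\operatorname{tr}Q+4qu\big)\le e^{-u}\qquad(u\ge0).\tag{8}$$
Indeed, $\mathbb Ee^{z^\top Qz/(4q)}=\det(I-Q/(2q))^{-1/2}\le e^{\operatorname{tr}Q/(2q)}$, and Markov's inequality applies.

**Lemma B.1 (estimators).** *At every iteration:*

(a) $\|\mathbb E_t[\hat g_t-g_t]\|\le\epsilon_t/L$.

(b) $\mathbb E_t\|\hat g_t\|^2\le9n\,\mathbb E_t\ell_t+\epsilon_t$.

(c) $|\mathbb E_t\langle\hat G_t-g_tg_t^\top,\Sigma'\rangle|\le\epsilon_t$ *for every $0\preceq\Sigma'\preceq I$ determined by the past.*

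(d) $\tfrac12\mathbb E_t\ell_t-\epsilon_t\le\mathbb E_t\min\{y_t^2,L^2\}\le\mathbb E_t\ell_t+\epsilon_t$.

*Proof.* Convexity gives $y\ge\bar y$. Since $\Sigma\prec I$, both $|y|$ and $|\bar y|$ are at most $L\|z\|$.

Let $F^\delta(x)=\mathbb E_\xi F_t(x+\delta\xi)$. Gaussian integration by parts gives
$$v^\top\nabla^2F^\delta(x)v=\delta^{-1}\mathbb E_\xi\big[\langle\nabla F_t(x+\delta\xi),v\rangle\langle\xi,v\rangle\big]\le L\|v\|^2/\delta.$$
Put $v=\Sigma^{1/2}z$ and $\theta=h/\delta=n^{-4}t^{-2}$. Then
$$\mathbb E_t[y-\bar y\mid z]=\frac{F^\delta(\mu+hv)-F^\delta(\mu)-h\langle\nabla F^\delta(\mu),v\rangle}{h}\le\frac{\theta L}2\|z\|^2.$$
Consequently, for $p\in\{1,2,4\}$,
$$\mathbb E_t\big[\,|y^p-\bar y^p|\ \big|\ z\big]\le\tfrac p2\,\theta L^p\|z\|^{p+1}.\tag{9}$$

Suppose first that $y$ is replaced by $\bar y$, and condition on $\xi$. Then (a), (b) and (c) hold without error terms by (7), because $\operatorname{tr}\Sigma^{-1}\le3n$ and $\|g\|^2\le3n\ell$. So does (d), because $\bar y^2=\ell\chi^2$ with $\chi$ standard normal, $\ell\le L^2$, and
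$$\mathbb E\min\{\chi^2,1\}=1-\sqrt{2/(\pi e)}>\tfrac12.$$

It remains to bound the replacement errors. We have
$$\|\Sigma^{-1/2}z\|^2\le3n\|z\|^2,\qquad \big|\langle\Sigma^{-1/2}(zz^\top-I)\Sigma^{-1/2},\Sigma'\rangle\big|\le3n(\|z\|^2+1).$$
By (9), the error is at most $C\theta Ln^2$ in (a) and at most $C\theta L^2n^{7/2}$ in the other parts. ∎

For symmetric $\Delta$, define the local norm by $\|\Delta\|_\Sigma^2=\nabla^2\Phi_r(\Sigma)[\Delta,\Delta]$, and let $\|\cdot\|_\Sigma^*$ be its dual. The next lemma shows that, in this norm, the noise of $\hat G_t$ scales with $r$ rather than $n$.

**Lemma B.2 (local norm).** *Let $r$ be the current rank parameter and $Q=(1+r/n)I-\Sigma_t$. Then $0\preceq Q\preceq2I$, $\operatorname{tr}Q\le3r$, and*
$$\|\hat G_t\|^*_{\Sigma_t}\le y_t^2\,(z_t^\top Qz_t+3r).$$

*Proof.* The claims about $Q$ follow from $\Sigma\in\mathcal K_r$. Work in an eigenbasis of $\Sigma$, with eigenvalues $p_i$, and put $q_i=1-p_i+r/n$. Then
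$$\|\Delta\|_\Sigma^2=\sum_{i,j}\Delta_{ij}^2\Big(\frac1{(1-p_i)(1-p_j)}+\frac n{r\,p_ip_j}\Big).$$
With $Z=zz^\top-I$, this gives
$$(\|\hat G\|^*_\Sigma)^2=\frac{y^4}4\sum_{i,j}c_{ij}Z_{ij}^2,\qquad c_{ij}=\Big(\frac{p_ip_j}{(1-p_i)(1-p_j)}+\frac nr\Big)^{-1}.$$

If $p_i,p_j\ge1/2$, then $c_{ij}\le4(1-p_i)(1-p_j)\le4q_iq_j$. Otherwise one of $q_i,q_j$ exceeds $1/2$ and the other is at least $r/n$, so $c_{ij}\le r/n\le2q_iq_j$. Therefore
$$\|\hat G\|_\Sigma^*\le y^2\|Q^{1/2}ZQ^{1/2}\|_F\le y^2(z^\top Qz+\operatorname{tr}Q).\qquad∎$$

Let $\Sigma_t^+$ be the solution of (2) with $H+\hat G_t$ in place of $H$ and with the same $r$. Put $D_t=\langle\hat G_t,\Sigma_t-\Sigma_t^+\rangle$.

**Lemma B.3 (stability).** *There is an absolute constant $\kappa\in(0,1/2)$ for which $\mathbb E_tD_t\le\frac12\mathbb E_t\ell_t+\epsilon_t$ at every iteration.*

*Proof.* We first give two deterministic bounds on $D$. Put $\Delta=\Sigma^+-\Sigma$. Adding the first-order optimality conditions of $\Sigma$ and $\Sigma^+$ yields
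$$\langle\nabla\Phi_r(\Sigma^+)-\nabla\Phi_r(\Sigma),\Delta\rangle\le\eta_rD\le\eta_r\|\hat G\|^*_\Sigma\|\Delta\|_\Sigma.$$
The function $\Phi_r$ is standard self-concordant, being a sum of log-determinant barriers with weights at least one. For such a function the left side is at least $\|\Delta\|_\Sigma^2/(1+\|\Delta\|_\Sigma)$ [8, Theorem 4.1.7]. Hence
$$\eta_r\|\hat G\|^*_\Sigma\le\tfrac12\quad\Longrightarrow\quad D\le2\eta_r(\|\hat G\|^*_\Sigma)^2.\tag{10}$$

Next, $P=\Sigma^{-1/2}\Sigma^+\Sigma^{-1/2}$ is positive definite and has trace at most $3n$. So in all cases
$$D=\tfrac12y^2\big(\|z\|^2-n-z^\top Pz+\operatorname{tr}P\big)\le y^2(\|z\|^2+n).\tag{11}$$

For $\tau\ge2$, let $C_1=6+8\tau$ and
$$\mathcal E=\{\bar y^2>C_1L^2r\}\cup\{z^\top Qz>C_1r\}.$$
The algorithm always has $r\ge\log(en)$, so (8) gives $\mathbb P(\mathcal E\mid\xi)\le2e^{-\tau r}\le2(en)^{-\tau}$. By Cauchy–Schwarz,
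$$\mathbb E_t\big[\bar y^2(\|z\|^2+n)\mathbf 1_{\mathcal E}\mid\xi\big]\le Cn\ell\,(en)^{-\tau/2}.$$
Fix an absolute $\tau$ that makes the right side at most $\ell/4$, and set $\kappa=1/(24(C_1+3)^2)$.

Suppose that $\mathcal E$ fails and $y-\bar y\le L$. Then $y^2\le4C_1L^2r$, and Lemma B.2 gives $\|\hat G\|_\Sigma^*\le(C_1+3)ry^2$. Thus (10) applies and gives $D\le y^4/(12L^2)$. Using (11) in the remaining cases, we obtain
$$D\le\frac{y^4}{12L^2}+y^2(\|z\|^2+n)\mathbf 1_{\mathcal E}+L\|z\|^2(\|z\|^2+n)(y-\bar y).$$

By (9), the last term has expectation at most $C\theta L^2n^3$. Replacing $y$ by $\bar y$ in the first two terms costs no more than that. Finally, $\mathbb E_t[\bar y^4\mid\xi]=3\ell^2\le3L^2\ell$, so each of the first two terms then contributes at most $\mathbb E_t\ell/4$. ∎

**Lemma B.4 (comparators).** *Let $W\succeq0$ have rank at most $r$ and trace at most $n$. Then $\Sigma^*=((1+r/n)I+W)^{-1}$ lies in $\mathcal K_r$, and*
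$$\Sigma^*\preceq(I+W)^{-1},\qquad \Phi_r(\Sigma^*)-\min\Phi_r\le n\log(1+n/r).$$

*Proof.* The order relation is immediate, and $\operatorname{tr}(\Sigma^*)^{-1}\le2n+r\le3n$. All but at most $r$ eigenvalues of $I-\Sigma^*$ equal $r/(n+r)$, and the others are below one. Hence $\operatorname{tr}(I-\Sigma^*)\le2r$.

The matrix $\Sigma^*$ lies below the minimizer $(1+r/n)^{-1}I$, so the first term of $\Phi_r$ is no larger at $\Sigma^*$ than at the minimizer. The second term is larger by at most $\frac nr\log\det(I+W)$. By concavity of the logarithm, this is at most $n\log(1+n/r)$. ∎

## C Proof of Theorem 4.4

The proof has two parts. We first bound the total loss $\mathcal L=\mathbb E\sum_{t\le T}\ell_t$ of the covariance sequence, and then convert it into regret.

**Proposition C.1.** *Let $1\le r\le n$, and let $W\succeq0$ be a deterministic matrix of rank at most $r$ and trace at most $n$. Then*
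$$\mathcal L\le4\operatorname{tr}\big((I+W)^{-1}G\big)+CL^2\omega_r^2/n.$$

*Proof.* Let $r_0<r_1<\dots$ be the possible values of the rank parameter, the last being $n$. Let $I_j\subseteq\{1,\dots,T\}$ be the set of iterations that use $r_j$, which we call phase $j$. Whether $t\in I_j$ is decided before iteration $t$, so the conditional estimates of Appendix B can be summed over $I_j$. Define
$$\mathcal L_j=\mathbb E\sum_{t\in I_j}\ell_t,\qquad \mathcal L_j^*=\mathbb E\sum_{t\in I_j}g_t^\top(I+W)^{-1}g_t,$$
$$Y_j=\sum_{t\in I_j}\min\{y_t^2,L^2\},\qquad e_j=\mathbb E\sum_{t\in I_j}\epsilon_t,\qquad B_j=B(r_j).$$
Then $\sum_je_j\le CL^2$, $B_j\ge L^2$ and $B_{j+1}\le4B_j$.

Let $m$ be the first index with $r_m\ge r$, so that $r\le r_m\le2(r+\log n)$. The ratio $B(r)/r$ is increasing, and $r_j$ doubles at every step except possibly the last. Hence
$$\sum_{j\le m}B_j\le3B_m\le CL^2\omega_r^2/n.\tag{12}$$

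*Phases $j<m$.* Step 6 ensures that $Y_j\le16B_j+L^2$. By Lemma B.1(d),
$$\mathcal L_j\le34B_j+2e_j.\tag{13}$$

*Phases $j\ge m$.* Let $\Sigma_j^*$ be the comparator of Lemma B.4 for $W$ and $r_j$. A nonempty phase starts at the minimizer of $\Phi_{r_j}$, and $\Sigma_{t+1}=\Sigma_t^+$ within it. Induction on the length of the phase gives the be-the-leader inequality
$$\min\Phi_{r_j}+\eta_{r_j}\sum_{t\in I_j}\langle\hat G_t,\Sigma_t^+\rangle\le\Phi_{r_j}(\Sigma)+\eta_{r_j}\sum_{t\in I_j}\langle\hat G_t,\Sigma\rangle\qquad(\Sigma\in\mathcal K_{r_j}).$$
Taking $\Sigma=\Sigma_j^*$ yields
$$\sum_{t\in I_j}\langle\hat G_t,\Sigma_t-\Sigma_j^*\rangle\le B_j\mathbf 1\{I_j\ne\emptyset\}+\sum_{t\in I_j}D_t.$$
Take expectations, apply Lemmas B.1(c) and B.3, and rearrange:
$$\mathcal L_j\le2\mathcal L_j^*+2B_j\,\mathbb P(I_j\ne\emptyset)+6e_j.\tag{14}$$

For $j=m$, bound the probability by one. For $j>m$, phase $j$ is reached only if $Y_{j-1}\ge16B_{j-1}$. Markov's inequality and Lemma B.1(d) give
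$$2B_j\,\mathbb P(I_j\ne\emptyset)\le\tfrac12\mathbb EY_{j-1}\le\tfrac12(\mathcal L_{j-1}+e_{j-1}).$$

Summing (13) and (14) over the phases, we get
$$\mathcal L\le2\operatorname{tr}\big((I+W)^{-1}G\big)+34\sum_{j\le m}B_j+\tfrac12\mathcal L+CL^2.$$
Since $\mathcal L\le L^2T<\infty$, the claim follows from (12). ∎

**Proof of Theorem 4.4.** Put $\Gamma=\sum_{t\le T}\|\hat g_t\|^2$. Projection is nonexpansive and the steps $\beta_t$ are nonincreasing. The usual telescoping of $\|\mu_t-\mu^*\|^2/(2\beta_t)$ therefore gives
$$\sum_{t\le T}\langle\hat g_t,\mu_t-\mu^*\rangle\le\frac{(2R)^2}{2\beta_T}+\sum_{t\le T}\frac{\beta_t}2\|\hat g_t\|^2\le3R\sqrt\Gamma.$$
Convexity at $x^t$ and the Lipschitz condition give
$$F_t(\mu_t)-F_t(\mu^*)\le\langle g_t,\mu_t-\mu^*\rangle+2L\delta_t\|\xi_t\|.$$
By Lemma B.1(a), Lemma B.1(b) and Jensen's inequality,
$$\mathrm{Reg}_T\le3R\sqrt{\mathbb E\Gamma}+CLR\le9R\sqrt{n\mathcal L}+CLR.\tag{15}$$

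Since $\Sigma_t\prec I$, we have $\mathcal L\le\operatorname{tr}G$. This proves the case $r=0$ of (3), and all of (3) if $G=0$.

Now let $r\ge1$ and $S_r=\sum_{i\le r}\sigma_i>0$. Choose $W$ with the eigenvectors of $G$, with eigenvalues $n\sigma_i/S_r$ for $i\le r$ and zero otherwise. This matrix is deterministic, and
$$n\operatorname{tr}\big((I+W)^{-1}G\big)\le S_r^2+n\sum_{i>r}\sigma_i^2.$$
Proposition C.1 and (15) prove (3).

The choice $r=n$ gives $CR(S+Ln^2)$. The choice $r=0$ gives the first two entries of (4), because $\operatorname{tr}G\le\min\{L^2T,S^2\}$.

For the third entry, assume $S>0$ and put
$$L'=L\log^{3/2}n,\qquad \rho=\big(S/(L'\sqrt n)\big)^{2/3},\qquad r=\min\{n,\lfloor\rho\rfloor\}.$$
Then $L\omega_r\le L+CL'n\rho$. If $r<n$, we also have
$$\sum_{i>r}\sigma_i^2\le\sigma_{r+1}S\le\frac{S^2}{r+1}\le\frac{S^2}\rho.$$
Both $L'n\rho$ and $S\sqrt{n/\rho}$ equal $L^{1/3}(nS)^{2/3}\sqrt{\log n}$, which proves (4). ∎

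**Proof of Corollary 4.5.** Pad each $A_k$ with zero columns so that it acts on $\mathbb R^n$. For every $w$,
$$\langle g_t,w\rangle\le F_t(x^t+w)-F_t(x^t)\le\sum_k\|A_kw\|.$$
Take $w=Ng_t$ with $N=(G+\varepsilon I)^{-1/2}$. Since $NGN\preceq I$, Cauchy–Schwarz gives
$$\operatorname{tr}(NG)\le\sum_k\mathbb E\sum_t\|A_kNg_t\|\le\sum_k\sqrt{T\operatorname{tr}(A_kNGNA_k^\top)}\le s\sqrt T.$$
Letting $\varepsilon\to0$ shows that $S\le s\sqrt T$. Now apply (4). ∎

## D Proof of Theorem 4.6

We hide the mean gradient behind noise that lies close to an unknown subspace. Let $r$ be an integer, possibly larger than $n$, such that
$$n\le T\le nr^2/100.\tag{16}$$
In particular $r\ge10$. Let $a\in\mathbb R^n$, $V\in\mathbb R^{n\times r}$, $\zeta_t\in\mathbb R^r$ and $\zeta_t'\in\mathbb R^n$ have independent standard normal entries. For $\varsigma\in(0,1]$, put
$$g_t=\frac a{4\sqrt T}+\frac{V\zeta_t+\varsigma\zeta_t'}{\sqrt{nr}}.\tag{17}$$

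**Lemma D.1.** *Suppose one observes $o_t=\langle g_t,u_t\rangle$, where the unit vector $u_t$ is a measurable function of $o_1,\dots,o_{t-1}$. Then, for $0\le t\le T$,*
$$\mathbb E\big\|\mathbb E[a\mid o_1,\dots,o_t]\big\|\le\tfrac34\sqrt n.$$

*Proof.* In this proof, $\mathbb E^t$ denotes expectation given $o_1,\dots,o_t$, and $p_t$ is the posterior density of $(V,a)$. Define the $n\times n$ matrices
$$J_t=\mathbb E^t\big[\nabla_a\log p_t\,(\nabla_a\log p_t)^\top\big],\qquad M_t=\mathbb E^t\big[\nabla_V\log p_t\,(\nabla_V\log p_t)^\top\big]+rJ_t.$$
Then $M_0=2rI$.

Write $u=u_{t+1}$, $b=V^\top u$ and $\nu=\|b\|^2+\varsigma^2$. Given $(V,a)$ and the past, $o_{t+1}$ is normal with mean $\langle a,u\rangle/(4\sqrt T)$ and variance $\nu/(nr)$. Because $\nu\ge\varsigma^2$, its likelihood $q$ is smooth, positive and bounded in $(V,a)$, and $\nabla\log q$ grows at most polynomially. Together with the Gaussian prior, this justifies the integrations by parts below.

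The first such identity is $\mathbb E^t[(a-\mathbb E^ta)(\nabla_a\log p_t)^\top]=-I$. It shows that $J_t\succ0$ and gives the Cramér–Rao inequality
$$\operatorname{Cov}(a\mid o_1,\dots,o_t)\succeq J_t^{-1}\succeq rM_t^{-1}.\tag{18}$$

*Step 1: information added by one observation.* Let $\chi$ be $o_{t+1}$ standardized by the conditional mean and variance above. Then
$$\nabla_V\log q=\frac{\chi^2-1}{\nu}\,ub^\top,\qquad \nabla_a\log q=\chi\sqrt{\frac{nr}{16T\nu}}\;u.$$
Both have mean zero given $(V,a)$ and the past. Since $\nabla\log p_{t+1}=\nabla\log p_t+\nabla\log q$, the cross terms vanish in $\mathbb E^tM_{t+1}$. Using $\mathbb E(\chi^2-1)^2=2$ and $\|b\|^2\le\nu$, we obtain
$$\mathbb E^tM_{t+1}\preceq M_t+\gamma\,\mathbb E^t[1/\nu]\,uu^\top,\qquad \gamma=2+\frac{nr^2}{16T}.\tag{19}$$

*Step 2: finding a low-noise direction requires information.* Let $w=M_t^{-1}u/(u^\top M_t^{-1}u)$, so that $\langle w,u\rangle=1$. The vector field $V\mapsto wb^\top/\nu$ on $\mathbb R^{n\times r}$ has divergence
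$$\frac r\nu-\frac{2\|b\|^2}{\nu^2}\ge\frac{r-2}\nu.$$
Integrate by parts against $p_t$ and apply Cauchy–Schwarz:
$$(r-2)\,\mathbb E^t[1/\nu]\le-\mathbb E^t\big[w^\top(\nabla_V\log p_t)\,b/\nu\big]\le\sqrt{w^\top M_tw\ \mathbb E^t[1/\nu]}.$$
Since $w^\top M_tw=1/(u^\top M_t^{-1}u)$, it follows that
$$\mathbb E^t[1/\nu]\;u^\top M_t^{-1}u\le(r-2)^{-2}.\tag{20}$$

*Step 3: a log-determinant potential.* Concavity of $\log\det$, together with (19) and (20), gives
$$\mathbb E^t\log\det M_{t+1}\le\log\det M_t+\gamma(r-2)^{-2}.$$
By (16) and $r\ge10$,
$$\frac{T\gamma}{(r-2)^2}\le n\Big(\frac1{50}+\frac1{16}\Big)\frac{25}{16}\le0.13\,n.$$
Thus $\mathbb E\log\det M_t\le n(\log(2r)+0.13)$ for all $t\le T$. By (18), the arithmetic–geometric mean inequality and Jensen's inequality,
$$\mathbb E\operatorname{tr}\operatorname{Cov}(a\mid o_1,\dots,o_t)\ge rn\exp\Big(-\frac1n\mathbb E\log\det M_t\Big)\ge\frac n2e^{-0.13}\ge\frac{7n}{16}.$$
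Hence $\mathbb E\|\mathbb E^ta\|^2\le9n/16$, and the lemma follows. ∎

**Proposition D.2.** *Assume (16), and let $R=1$ and $\varepsilon\in(0,1]$. For every two-point algorithm there are fixed affine functions $F_t(x)=\langle g_t,x\rangle+b_t$ and a point $\mu^*\in\mathcal B$ such that*

- *$\max_t\|g_t\|^2\le C\log(2T)$ and $\sum_t\|g_t\|^2\le CT$;*
- *all $g_t$ lie within distance $\varepsilon$ of one subspace of dimension at most $r+1$;*
- *$\mathrm{Reg}_T\ge\sqrt{nT}/200$.*

*Proof.* Draw the $g_t$ from (17). Draw the offsets $b_t$ independently and uniformly from $[0,\Lambda_t]$, where the $\Lambda_t$ are chosen below. The regret against the best point of $\mathcal B$ is
$$X=\sum_t\langle g_t,\mu_t\rangle+\Big\|\sum_tg_t\Big\|,\qquad |X|\le2\sum_t\|g_t\|.$$

*Step 1: an auxiliary game.* Answer the first query $v_t$ of iteration $t$ with $b_t$, and the second query $v_t'$ with $b_t+\langle g_t,v_t'-v_t\rangle$. Condition on the offsets and on the algorithm's random seed. Each iteration then reveals at most one linear measurement of $g_t$, so Lemma D.1 applies.

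The decision $\mu_t$ is made before $\zeta_t,\zeta_t'$ have any effect, and $\mathbb E\|a\|\ge\mathbb E\|a\|_1/\sqrt n=\sqrt{2n/\pi}$. Comparing with the point $-a/\|a\|$ gives
$$\mathbb EX\ge\sum_t\frac{\mathbb E\langle a,\mu_t\rangle+\mathbb E\|a\|}{4\sqrt T}\ge\frac{\sqrt{2/\pi}-3/4}4\sqrt{nT}\ge\frac{\sqrt{nT}}{100}.$$

*Step 2: bounded gradients.* Put $\lambda=\log(10^7T(T+4))$. Let $\mathcal G$ be the event that
$$\|a\|^2\le2n+4\lambda,\qquad \|V\|_F^2\le2nr+4\lambda,\qquad \max_t\frac{\varsigma\|\zeta_t'\|}{\sqrt{nr}}\le\varepsilon,$$
$$\max_t\|V\zeta_t\|^2\le(2+4\lambda)\|V\|_F^2,\qquad \sum_t\|V\zeta_t\|^2\le(2T+4\lambda)\|V\|_F^2.$$
Choose $\varsigma$ so small that the third condition fails with probability at most $e^{-\lambda}$. Apply (8) to the others, conditioning on $V$ for the last two. A union bound gives $\mathbb P(\mathcal G^c)\le10^{-7}/T$.

Since $\lambda\le C\sqrt T\le Cnr$, the first two claims of the proposition hold on $\mathcal G$. The subspace is spanned by $a$ and the columns of $V$. Moreover, $\mathbb E\|g_t\|^2\le3$, so $\mathbb EX^2\le12T^2$. By Cauchy–Schwarz, $\mathbb E[X\mathbf 1_{\mathcal G}]\ge0.008\sqrt{nT}$ in the auxiliary game, for every choice of the $\Lambda_t$.

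*Step 3: the true game.* In both games, the second answer equals the first plus $\langle g_t,v_t'-v_t\rangle$. The games differ only in that the true first answer is shifted by $\langle g_t,v_t\rangle$. Given all the Gaussian variables, the seed and a common history, the two first answers can be coupled to differ with probability
$$\min\{1,|\langle g_t,v_t\rangle|/\Lambda_t\}.$$

In the auxiliary game, the law of $\langle g_t,v_t\rangle$ depends only on $\Lambda_1,\dots,\Lambda_{t-1}$. Choosing the $\Lambda_t$ successively large therefore makes the probability that the games ever differ as small as we wish. The variable $X\mathbf 1_{\mathcal G}$ has a bound independent of the $\Lambda_t$. We can thus arrange that $\mathbb E[X\mathbf 1_{\mathcal G}]>\sqrt{nT}/200$ in the true game.

The functions are independent of the algorithm's seed. Some realization of them in $\mathcal G$ therefore has expected regret at least $\sqrt{nT}/200$. ∎

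**Proof of Theorem 4.6.** Fix an integer $T_0\in[n,T]$ and let $r=\lceil10\sqrt{T_0/n}\rceil$. Apply Proposition D.2 to the first $T_0$ iterations, with the domain scaled by $R$ and the gradients scaled by a factor $\alpha>0$. Use the zero function afterwards. The regret is at least $\alpha R\sqrt{nT_0}/200$.

The quantity $S$ is the nuclear norm of the matrix with columns $g_t$. Split this matrix into its projection onto the subspace and a remainder, and take $\varepsilon=1/T_0$. This gives
$$S\le C\alpha\sqrt{\rho T_0},\qquad \rho=\min\{n,\sqrt{T_0/n}\}.$$
The Lipschitz constant is at most $C\alpha\sqrt{\log(2T)}$. Hence $\alpha=c\min\{\tilde L,S_0/\sqrt{\rho T_0}\}$ is admissible, and
$$\mathrm{Reg}_T\ge cR\min\big\{\tilde L\sqrt{nT_0},\ S_0\sqrt{n/\rho}\big\}.\tag{21}$$

First take $T_0=T$ and use $\rho\le n$. This gives the lower bound $cR\min\{\tilde L\sqrt{nT},S_0\}$.

Next use $\rho\le\sqrt{T_0/n}$, so that the second entry of (21) is at least $S_0n^{3/4}T_0^{-1/4}$. This expression equals the first entry at $T_*=(S_0/\tilde L)^{4/3}n^{1/3}$, where both are $\tilde L^{1/3}(nS_0)^{2/3}$. Take $T_0=n$ if $T_*<n$, take $T_0=T$ if $T_*>T$, and take $T_0=\lceil T_*\rceil$ otherwise. This gives the lower bound
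$$cR\min\big\{\sqrt n\,S_0,\ \tilde L\sqrt{nT},\ \tilde L^{1/3}(nS_0)^{2/3}\big\}.$$
The larger of the two lower bounds implies (6). ∎

## E Related Background

### E.1 Black-box Optimization

CMA-ES [9] and natural evolution strategies [10] adapt a Gaussian search distribution to lower the score. Their relatives have been analyzed under strong convexity of the smoothed objective [11], on quadratics [12], and on Lipschitz convex functions [1, 13]. ASEBO [14] learns an active subspace from past gradient estimates. Our $\hat G_t$ is the score-function covariance gradient of [10], applied to the squared slope instead of the score.

Rates with an effective dimension are known for smooth objectives with a decaying Hessian spectrum [15], and for objectives that depend exactly on a low-dimensional subspace [16]. Theorem 4.4 needs neither property. For a fixed objective, one can also assemble full gradients by finite differences and pass them to a dimension-adaptive first-order method such as [17]. That route needs about $n$ values of the same function for each gradient.

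Our use of two perturbation scales comes from Duchi et al. [3]. The step size of the mean is the scalar form of AdaGrad [5].

### E.2 Learning a Sampling Distribution

The closest precedents work in a fixed basis. Sampling coordinates in proportion to the square roots of their second moments appears in Kukliansky and Shamir [18]. Namkoong et al. [19] and Borsos et al. [20] learn sampling probabilities with a bandit algorithm whose loss is the estimator's variance. We take that principle from them.

When the basis is unknown, the inner problem resembles bandit principal component analysis, for which Kotłowski and Neu [21] use a log-determinant regularizer. The stability argument through self-concordance follows [22], and the doubling of $r$ is a standard device. The additions here are the set $\mathcal K_r$, the unequally weighted barrier $\Phi_r$ and Lemma B.2. Together they reduce the learning cost from order $n^2$ to about $nr$.

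### E.3 Lower Bounds

Random linear losses underlie the $\sqrt{nT}$ lower bound of [3], and the term $S_0$ in (6) is essentially a rescaling of that bound. The term $\tilde L^{1/3}(nS_0)^{2/3}$ is the new part.

Lemma D.1 is a Bayesian Cramér–Rao argument [23], and (20) follows the usual proof of Hardy's inequality. Dorn et al. [24] control inverse moments of a Wishart posterior for a different purpose, namely lower bounds for fixed smooth objectives. The threshold $nr^2$ has a counterpart in rank-$r$ quantum tomography with nonadaptive single-copy measurements [25].
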